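# Lower bounds for solution pruning in min-max-min robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far a list of candidate solutions can be shortened before $K$ of them are selected in a min-max-min robust problem. Arslan, Poss and Silva shorten it by pairwise dominance. We prove lower bounds for every rule that, like theirs, sees only a convex body enclosing the uncertainty set, or only the differences between costs. The objective is linear in a fixed number $d$ of nonnegative uncertain parameters, and uncertainty sets are convex. For cost vectors in $[1,2]^d$, $K\le d$ and a relative tolerance $\epsilon$, such a rule must in the worst case keep at least $\epsilon^{-\theta+o(1)}$ solutions, where
$$\theta=d-1-\frac{K-1}{2^{\,d-K+1}}.$$
Dominance after rounding keeps $O(\epsilon^{-(d-1)})$ solutions, so for fixed $K$ the possible gain in the exponent is exponentially small in $d$. The exponent $\theta$ is sharp for $K=1$ and $K=d$. For exact pruning from an enclosing body, with $K<d$ and integer costs in $[M,2M]$, we show that dominance is worst-case optimal up to a constant factor.

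*Key words:* robust optimization, K-adaptability, dominance, approximate Pareto sets

## 1. Introduction

In min-max-min robust optimization, $K$ solutions are prepared in advance and the cheapest one is used once the costs are known (Buchheim and Kurtz 2017). A successful family of exact algorithms first lists candidate solutions and then selects $K$ of them (Chassein et al. 2019, Arslan et al. 2022). The length of the list limits these algorithms. Arslan et al. (2022, Section 3.2) therefore delete a solution whenever another one is at least as good in every scenario. To save time, they also run this test over a box or an ellipsoid enclosing the uncertainty set.

This test ignores $K$. For $K\ge2$, a solution can be useless even though no single solution dominates it, because several others can replace it together. One may thus hope for much stronger rules, especially if a small error is tolerated, as it already is in the binary search of Arslan et al. (2022).

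Two extreme cases are understood. Suppose there are $d$ uncertain parameters, costs lie in a fixed positive range, and the tolerance is $\epsilon$. The case $K=1$ corresponds to the approximate Pareto sets of Papadimitriou and Yannakakis (2000), whose worst-case size has order $\epsilon^{-(d-1)}$. The case $K\ge d$ corresponds to the convex Pareto sets of Diakonikolas and Yannakakis (2008), for which polytope approximation (Bronshtein and Ivanov 1975) gives the order $\epsilon^{-(d-1)/2}$. For $1<K<d$, we know of no earlier bound that narrows the interval between these two exponents. The bounds of Hanasusanto et al. (2015) and Kurtz (2024) concern a different quantity, the value of $K$ needed for full adaptability.

**Our contribution.** We show that the exponent is at least
$$\theta=d-1-(K-1)2^{K-d-1}\qquad(1\le K\le d).\tag{1}$$
This holds for every rule that knows only an enclosing body, whatever its running time. It also holds for rules that know a budgeted uncertainty set exactly but use only cost differences. Hence pairwise dominance is nearly optimal among these rules unless $K$ is close to $d$. For $d=10$, for instance, dominance after rounding has exponent $9$. No such rule has an exponent below $8.99$ for $K\le3$, or below $8.84$ for $K\le6$, although $4.5$ is achievable for $K=10$. For exact pruning from an enclosing body, with bounded integer costs and $K<d$, our bound matches dominance up to a constant.

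The proof constructs many points, each needed to represent some convex combination of $K$ points, even approximately. This is related to the minimal distance problem, whose planar exponent was determined by Cohen et al. (2025) and Pohoata (2026). From Pohoata's construction, which builds on Hunter et al. (2026), we take the idea of controlling a point-line discrepancy by a positive definite form in many hidden coordinates. We implement it with digit vectors on a sphere, as in Behrend (1946). In the minimal distance problem, a point only has to avoid the lines assigned to the other points. Here it must avoid *all* simplices with at most $K$ vertices spanned by the rest of the list.

**Structure of the paper.** Section 2 defines the problem and proves the main bound. Section 3 treats rules that know the uncertainty set, arbitrary summaries of the list, and exact pruning. Section 4 concludes, and Appendix A proves an arithmetic lemma.

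**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_j$ for unit vectors and $\|\cdot\|$ for the Euclidean norm. The set $\operatorname{conv}_K(P)$ consists of the convex combinations of at most $K$ points of $P$. Minima over, and distances to, the empty set are $+\infty$. Asymptotic notation treats $d\ge2$, $K$ and the enclosing body as fixed.

## 2. Methodological development

### 2.1. Problem definition

Let $X\subseteq\{0,1\}^n$ be the enumerated solutions, with objective $f(\xi,x)=\xi^\top Cx$ for some $C\in\mathbb R^{d\times n}$. Only the *list* of cost vectors $P=\{Cx:x\in X\}$ matters. Every finite set is such a list, for example for a shortest path problem on parallel arcs. For a nonempty compact convex set $\Xi$, the optimal value is
$$v(P,\Xi)=\min_{p^1,\dots,p^K\in P}\ \max_{\xi\in\Xi}\ \min_{i\in[K]}\xi^\top p^i=\min_{q\in\operatorname{conv}_K(P)}\ \max_{\xi\in\Xi}\xi^\top q.\tag{2}$$
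The second equality is the minimax theorem, as used by Buchheim and Kurtz (2017).

Fix a compact convex set $U\subset\mathbb R^d_+$ with nonempty interior, such as a box or an ellipsoid. We call $Q\subseteq P$ *$\epsilon$-safe* if
$$v(Q,\Xi)\le(1+\epsilon)\,v(P,\Xi)\quad\text{for all nonempty compact convex }\Xi\subseteq U.$$
A rule with tolerance $\epsilon$ that knows only $P$, $K$ and $U$ must return an $\epsilon$-safe set. Some restriction on the rule is necessary, since otherwise it could solve (2) and keep $K$ solutions.

For $U=[0,1]^d$ and $P\subset[1,2]^d$, safety means that every $w\in\operatorname{conv}_K(P)$ admits $q\in\operatorname{conv}_K(Q)$ with $q\le(1+\epsilon)w$. Sufficiency follows from (2), and necessity from the choice $\Xi=\{\xi\ge0:w^\top\xi\le1\}$. This is the link with Pareto sets and convex Pareto sets.

A vector $p$ is *dominated* by $p'\ne p$ if $\xi^\top p\ge\xi^\top p'$ for all $\xi\in U$.

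**EXAMPLE 1.** Let $U=[0,1]^2$, and let $P$ consist of $(1,2)$, $(2,1)$ and any number of points on the segment between them. No point is dominated. Yet for $K=2$ the two endpoints form a $0$-safe set, by (2).

The following standard upper bounds serve as our benchmarks.

**PROPOSITION 1.** *Let $0<\epsilon\le1$.*

1. *If $P\subseteq\{M,\dots,2M\}^d$, its non-dominated points form a $0$-safe set of size at most $(M+1)^{d-1}$.*
2. *If $P\subset[1,2]^d$, rounding followed by dominance gives an $\epsilon$-safe set of size at most $(1/\epsilon+2)^{d-1}$.*
3. *If $P\subset[1,2]^d$ and $K\ge d$, there is an $\epsilon$-safe set of size $O(\epsilon^{-(d-1)/2})$.*

*Proof.* Since $U$ has nonempty interior, dominance is a strict partial order, so the non-dominated points form a $0$-safe set. Since $U\subset\mathbb R^d_+$, no two of them share their first $d-1$ coordinates. This proves point 1.

For point 2, round each coordinate up to the grid of step $\epsilon$ that starts at its smallest value in $P$. The rounded vector $\hat p$ satisfies $p\le\hat p\le(1+\epsilon)p$. Keep one original point for each non-dominated rounded vector, and count as before.

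For point 3, we use the theorem of Bronshtein and Ivanov (1975): a compact convex subset of a fixed ball in $\mathbb R^d$ is within Hausdorff distance $\epsilon/2$ of a polytope with $O(\epsilon^{-(d-1)/2})$ vertices. Apply it to $\operatorname{conv}(P)$. Move each vertex to its nearest point in $\operatorname{conv}(P)$, and express that point using at most $d+1$ points of $P$. Let $Q$ collect these points.

Every $w\in\operatorname{conv}(P)$ then admits $q\in\operatorname{conv}(Q)$ with $q\le w+\epsilon\mathbf 1\le(1+\epsilon)w$. Move $q$ in direction $-\mathbf 1$ as far as possible within $\operatorname{conv}(Q)$. It now lies in a supporting hyperplane, hence in $\operatorname{conv}_d(Q)$ by Carathéodory's theorem. Conclude by (2). □

We can now state the main result.

**THEOREM 1.** *Let $1\le K\le d$ and $\eta>0$, and define $\theta$ by (1). Let $\xi^0$ be an interior point of $U$ and $\Gamma=\frac32\mathbf 1^\top\xi^0$. For all sufficiently small $\epsilon>0$, there are finite sets $P^*\subseteq P\subset[1,2]^d$ with*
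$$|P^*|\ge\epsilon^{-\theta+\eta}$$
*and with the following property. Each $p\in P^*$ has a vector $w_p\in\operatorname{conv}_K(\{p\}\cup(P\setminus P^*))$, within distance $\eta$ of $\frac32\mathbf 1$, such that:*

1. *For $\Xi_p=\{\xi\in U:w_p^\top\xi\le\Gamma\}$,*
$$v(P,\Xi_p)=\Gamma,\qquad v(P\setminus\{p\},\Xi_p)>(1+\epsilon)\Gamma.$$
2. *For $\Xi^0=\{\xi\in U:\mathbf 1^\top\xi\le\mathbf 1^\top\xi^0\}$ and $\bar w_p=3\cdot\mathbf 1-w_p$,*
$$v(P+\bar w_p,\Xi^0)=2\Gamma,\qquad v\big((P\setminus\{p\})+\bar w_p,\Xi^0\big)>(1+\epsilon)2\Gamma.$$

*In particular, every $\epsilon$-safe subset of $P$ contains $P^*$.*

The hard uncertainty sets are thus obtained from $U$ by a single knapsack constraint. They share the optimal value $\Gamma$, so knowing a perfect upper bound does not help the rule. Nor does the result rely on a loose enclosure. For $U=[0,1]^d$, $\xi^0=0.995\cdot\mathbf 1$ and small $\eta$, each $\Xi_p$ contains $0.99\,U$ and has bounding box exactly $U$.

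The rest of this section proves Theorem 1.

### 2.2. From distances to objective values

Our first lemma shows that one knapsack constraint can penalize every deviation from a target $w$ within a halfspace.

**LEMMA 1.** *Suppose that $U$ contains the ball of radius $\rho>0$ around $\bar\xi$. Let $w\in[1,3]^d$ and $\Xi=\{\xi\in U:w^\top\xi\le w^\top\bar\xi\}$. If $\bar\xi^\top u\ge0$, then*
$$\max_{\xi\in\Xi}\xi^\top(w+u)\ge w^\top\bar\xi+\frac{\rho}{4\sqrt d}\|u\|,$$
*with equality when $u=0$.*

*Proof.* Write $u=\lambda w+u'$ with $u'\perp w$, and set $\gamma=\bar\xi^\top u+\rho\|u'\|$. Take $\xi=\bar\xi+\rho u'/\|u'\|$, or $\xi=\bar\xi$ if $u'=0$. Then $\xi\in\Xi$ and $\xi^\top(w+u)=w^\top\bar\xi+\gamma$.

As $U\subset\mathbb R^d_+$ and $w\ge\mathbf 1$, we have $w^\top\bar\xi\ge\|\bar\xi\|\ge\rho$. The identity $\lambda w^\top\bar\xi=\bar\xi^\top u-\bar\xi^\top u'$ therefore gives $|\lambda|\le\gamma/\rho$. Hence $\|u\|\le3\sqrt d\,|\lambda|+\|u'\|\le4\sqrt d\,\gamma/\rho$. The case $u=0$ is immediate. □

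### 2.3. A flat configuration

We next construct many points in $\mathbb R^{d-1}$ such that deleting any one of them changes $\operatorname{conv}_K$ appreciably. We rely on the following lemma, proved in Appendix A.

**LEMMA 2.** *Let $c\ge0$ and $m\ge1$ be integers, and let $E=24md$. Let $J$ be a positive multiple of $E$, and put $L=J^{2^c}$ and $\omega=L^m$. There are a set $T\subseteq\{0,\dots,\omega-1\}^c$ and a map $\alpha:T\to[1,2]$ such that*
$$|T|\ge E^{-cm}L^{-4}\,\omega^{1-2^{-c}}$$
*and, whenever $t,t'\in T$ first differ in coordinate $h$,*
$$(t_h-t'_h)\,\alpha(t)\in\mathbb Z+\Big[\frac1{8L},\frac1{4d}\Big].\tag{3}$$

All residues in (3) lie on the same side of zero, so a sum of at most $2d$ of them cannot cancel. This is what lets us control all simplices at once.

**PROPOSITION 2.** *Let $1\le K\le d$, $\eta>0$, $\phi=d-1-(K-1)2^{K-d}$ and $\kappa=1/(8d^3)$. For all sufficiently small $\delta>0$, there are finite sets $A\subseteq Z$ in the unit ball of $\mathbb R^{d-1}$, with $|A|\ge\delta^{-\phi+\eta}$, such that each $a\in A$ has a point $w_a\in\operatorname{conv}_K(\{a\}\cup(Z\setminus A))$ satisfying*
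$$\operatorname{dist}\big(w_a,\operatorname{conv}_K(Z\setminus\{a\})\big)\ge\delta,\tag{4}$$
$$\operatorname{dist}\big(w_a,\operatorname{conv}_{K-1}(Z)\big)\ge\kappa.\tag{5}$$

*Proof.* Put $k=K-1$ and $c=d-K$, and apply Lemma 2 with $m$ and $J$ to be chosen below. We first work with nonnegative combinations in $\mathbb R^d$, whose vectors we write as $u=(u_0,(u_1,\dots,u_k),u_*)$ with $u_*\in\mathbb R^c$.

For $y\in\{0,\dots,\omega-1\}^c$, $j\in[k]$ and $t\in T$, let
$$o(y)=(1,0,y/\omega),\qquad b_j(t)=(0,e_j,t/\omega).$$
For $\mathbf t=(t^1,\dots,t^k)\in T^k$, let
$$a(\mathbf t,y)=o(y)-\sum_{j\in[k]}\alpha(t^j)b_j(t^j),\qquad w(\mathbf t,y)=o(y)+\sum_{j\in[k]}\alpha(t^j)b_j(t^j).$$
The *generators* are the vectors $a(\mathbf t,y)$ and $b_j(t)$. They fall into $K$ classes: the vectors $a(\cdot,\cdot)$ and, for each $j$, the vectors $b_j(\cdot)$. Fix $w=w(\mathbf t,y)$. It is a positive combination of $K$ generators:
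$$w=a(\mathbf t,y)+2\sum_{j\in[k]}\alpha(t^j)b_j(t^j).\tag{6}$$

*Combinations that miss a class.* Let $q$ be a nonnegative combination of generators. If it uses no vector $a(\cdot,\cdot)$, then $q_0=0$ while $w_0=1$. If it uses no vector $b_j(\cdot)$ for some $j$, then $q_j\le0$ while $w_j\ge1$. In both cases,
$$\|w-q\|\ge1.\tag{7}$$

*Combinations that use every class.* With at most $K$ generators, such a combination has the form
$$q=\lambda a'+\sum_{j\in[k]}\mu_jb_j(s^j),\qquad a'=a(\mathbf t',y').$$
Suppose that $(\mathbf t',y')\ne(\mathbf t,y)$, which requires $c\ge1$. The linear map $\Lambda u=u_*-\sum_{j\in[k]}u_js^j/\omega$ vanishes on each $b_j(s^j)$, and
$$\omega\Lambda(w-a')=y-y'+\sum_{j\in[k]}\Big(\alpha(t^j)(t^j-s^j)+\alpha(t'^j)(t'^j-s^j)\Big).\tag{8}$$

If $t^j=t'^j=s^j$ for all $j$, then (8) is the nonzero integer vector $y-y'$. Otherwise, let $h$ be the first coordinate in which one of the $2k$ differences $t^j-s^j$, $t'^j-s^j$ is nonzero. Every difference that is nonzero in coordinate $h$ vanishes in all earlier coordinates, so (3) applies to it. Coordinate $h$ of (8) thus lies in $\mathbb Z+[1/(8L),1/2]$. In both cases,
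$$\|\Lambda(w-a')\|_\infty\ge\frac1{8L\omega}.$$

On the other hand, $\Lambda(w-a')=\Lambda(w-q)+(\lambda-1)\Lambda a'$. We have $\|\Lambda(w-q)\|_\infty\le K\|w-q\|$ and $\|\Lambda a'\|_\infty\le1+2k\le2K$. Coordinate $0$ gives $|\lambda-1|\le\|w-q\|$. Therefore
$$\|w-q\|\ge\frac1{24KL\omega}.\tag{9}$$
Together with (6), this also shows that the vectors $a(\mathbf t,y)$ are pairwise distinct.

*Normalization.* Let $\ell(u)=2Ku_0+\sum_{j\in[k]}u_j$. Every generator has $\ell\ge1$ and norm at most $2d^2$, while $0<\ell(w)\le4K$. Distinct generators are not proportional, as their first $K$ coordinates show.

Divide every generator and every $w(\mathbf t,y)$ by its value under $\ell$. The normalized generators lie in a ball of radius $2d^2$ within the hyperplane $\ell=1$. Map this ball onto the unit ball of $\mathbb R^{d-1}$ by a similarity. Let $Z$, $A$ and the points $w_a$ be the images of the generators, the vectors $a(\mathbf t,y)$ and the vectors $w(\mathbf t,y)$, respectively.

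Equation (6) becomes a convex combination. Moreover, if $q$ is a convex combination of normalized generators, then $\ell(w)q$ is a nonnegative combination of the same generators. The bounds (7) and (9) therefore lose a factor of at most $4K\cdot2d^2\le1/\kappa$. This proves (5). It also proves (4) provided that $L^{m+1}\le\kappa/(24K\delta)$.

*Counting.* Let $J$ be the largest multiple of $E$ satisfying this last inequality. For fixed $m$, we have $L^{m+1}=\Theta(1/\delta)$ and
$$|A|=|T|^k\omega^c\ge E^{-cmk}L^{m\phi-4k}=\Omega\big(\delta^{-(m\phi-4k)/(m+1)}\big).$$
It remains to fix $m$ so large that $(m\phi-4k)/(m+1)>\phi-\eta$. □

### 2.4. Putting things together

A single flat configuration would give the exponent $\phi$. We halve its distance to $d-1$ by placing many small copies on tangent hyperplanes of a paraboloid. Inequality (5) prevents different copies from helping one another.

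*Proof of Theorem 1.* Let $H$ be the orthogonal complement of $\xi^0$, and let $\zeta=\xi^0/\|\xi^0\|^2$. Fix a small $r\in(0,1]$, specified below, and let $\delta\le r$ be small. Place the configuration of Proposition 2 in the unit ball of $H$. Let $G$ be a maximal $4\delta$-separated subset of the ball of radius $r$ around $0$ in $H$. Comparing volumes gives $|G|\ge(r/(4\delta))^{d-1}$.

For $g\in G$, define $\xi^g=\xi^0-g$ and the injective affine map
$$\psi_g(z)=\tfrac32\mathbf 1+g+\delta z+\Big(\tfrac12\|g\|^2+\delta g^\top z\Big)\zeta\qquad(z\in H).$$
For $g,g'\in G$ and $z,z'$ in the unit ball of $H$, expanding gives
$$(\xi^g)^\top\big(\psi_{g'}(z')-\psi_g(z)\big)=\tfrac12\|g'-g\|^2+\delta(g'-g)^\top z'\ge\delta\|g'-g\|.\tag{10}$$
The inequality holds because either $g'=g$ or $\|g'-g\|\ge4\delta$. In particular, the sets $\psi_g(Z)$ are disjoint. Let
$$P=\bigcup_{g\in G}\psi_g(Z),\qquad P^*=\bigcup_{g\in G}\psi_g(A),\qquad w_p=\psi_g(w_a)\ \text{ for }p=\psi_g(a).$$
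Then $w_p\in\operatorname{conv}_K(\{p\}\cup(P\setminus P^*))$.

*Separation.* Fix $p=\psi_g(a)$ and put $\kappa'=\kappa/(4\|\xi^0\|+4)$. We claim that
$$\|q-w_p\|\ge\kappa'\delta^2\quad\text{for all }q\in\operatorname{conv}_K(P\setminus\{p\}).\tag{11}$$
Write $q=\sum_{i\in[K]}\mu_i\psi_{g_i}(z_i)$ with $(g_i,z_i)\ne(g,a)$. The orthogonal projection of $q-w_p$ onto $H$ is
$$\sum_{i\in[K]}\mu_i\big(g_i-g+\delta(z_i-w_a)\big).\tag{12}$$
Let $S=\sum_i\mu_i\|g_i-g\|$. There are three cases.

- If all $g_i$ equal $g$, then (12) has norm at least $\delta^2$, by (4).
- If $S\ge\kappa\delta/4$, then (10) gives $\|q-w_p\|\ge\delta S/\|\xi^g\|\ge\kappa'\delta^2$.
- Otherwise, some $g_i$ differs from $g$, and the terms with $g_i\ne g$ have total weight $\mu\le S/(4\delta)\le1/16$. Their sum in (12) has norm at most $S+2\delta\mu\le3\kappa\delta/8$. At most $K-1$ terms remain, and by (5) their sum has norm at least $(1-\mu)\kappa\delta$. Hence (12) has norm at least $\kappa\delta/2$.

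This proves (11).

*Objective values.* Choose $\rho>0$ such that $U$ contains the ball of radius $2\rho$ around $\xi^0$, and set
$$\bar\xi^1=\frac{\Gamma}{w_p^\top\xi^g}\,\xi^g,\qquad\bar\xi^2=\frac{\mathbf 1^\top\xi^0}{\mathbf 1^\top\xi^g}\,\xi^g.$$
As $r\to0$, the points of $\operatorname{conv}(P)$ tend to $\frac32\mathbf 1$, and $\bar\xi^1,\bar\xi^2$ tend to $\xi^0$, uniformly in $p$ and in $\delta\le r$. Fix $r$ so small that $\operatorname{conv}(P)$ is within $\min\{\eta,1/2\}$ of $\frac32\mathbf 1$, and that $\bar\xi^1,\bar\xi^2$ are positive multiples of $\xi^g$ within $\rho$ of $\xi^0$. Then define $\delta$ by
$$\frac{\rho\kappa'\delta^2}{4\sqrt d}=3\Gamma\epsilon.$$

For $q\in\operatorname{conv}_K(P)$, the vector $u=q-w_p$ satisfies $(\xi^g)^\top u\ge0$, by (10). Apply Lemma 1 with $w=w_p$ and $\bar\xi=\bar\xi^1$. The worst-case cost of $q$ over $\Xi_p$ is at least $\Gamma$, with equality at $q=w_p$. By (11), it is at least $\Gamma+3\Gamma\epsilon$ when $q\in\operatorname{conv}_K(P\setminus\{p\})$. With (2), this proves point 1.

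For point 2, note that $q+\bar w_p=3\cdot\mathbf 1+u$, and apply Lemma 1 with $w=3\cdot\mathbf 1$ and $\bar\xi=\bar\xi^2$. The two bounds become $2\Gamma$ and $2\Gamma+3\Gamma\epsilon$.

*Counting.* Since $\delta=\Theta(\sqrt\epsilon)$ and $d-1+\phi=2\theta$, we obtain
$$|P^*|=|G|\,|A|=\Omega\big(\delta^{-2\theta+\eta}\big)=\Omega\big(\epsilon^{-\theta+\eta/2}\big).$$
This exceeds $\epsilon^{-\theta+\eta}$ for small $\epsilon$. □

## 3. Further limits on pruning

### 3.1. Rules that know the uncertainty set

Arslan et al. (2022) also test dominance over $\Xi$ itself. That test depends only on differences of cost vectors, so it remains valid when partial solutions receive a common completion. Call a rule $P\mapsto Q(P)\subseteq P$ a *difference rule* if $Q(P+z)=Q(P)+z$ for all $z\in\mathbb R^d$. The rule of Proposition 1, point 2, with lexicographic tie-breaking, is another example.

**COROLLARY 1.** *Let $1\le K\le d$, $\eta>0$ and $0<\beta<d$. Let $\Xi=\{\xi\in[0,1]^d:\mathbf 1^\top\xi\le\beta\}$ be the budgeted set of Bertsimas and Sim (2003), and let $\epsilon$ be sufficiently small. Suppose that a difference rule satisfies $v(Q(P),\Xi)\le(1+\epsilon)v(P,\Xi)$ for all lists in $[1,4]^d$. Then it keeps at least $\epsilon^{-\theta+\eta}$ points of some list in $[1,2]^d$.*

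*Proof.* Apply Theorem 1 with $U=[0,1]^d$ and $\xi^0=(\beta/d)\mathbf 1$, so that $\Xi^0=\Xi$. If the rule deletes some $p\in P^*$ from $P$, it also deletes $p+\bar w_p$ from $P+\bar w_p\subset[2,4]^d$. By point 2, this violates its guarantee. □

### 3.2. Arbitrary summaries of the list

One might hope to do better by storing something other than a sublist, such as artificial solutions. The same bound then applies to the memory used.

**COROLLARY 2.** *Let $1\le K\le d$ and $\eta>0$, and let $\epsilon$ be sufficiently small. Suppose that each list $P\subset[1,2]^d$ is encoded by a bit string that determines, for every nonempty compact convex $\Xi\subseteq U$, a number between $v(P,\Xi)$ and $(1+\epsilon)v(P,\Xi)$. Then some string has at least $\epsilon^{-\theta+\eta}-1$ bits.*

*Proof.* Take $P$ and $P^*$ from Theorem 1. For nonempty $S\subseteq P^*$, let $P_S=S\cup(P\setminus P^*)$. If $p\in S$, then $w_p\in\operatorname{conv}_K(P_S)$ and $v(P_S,\Xi_p)=\Gamma$. If $p\in P^*\setminus S$, then $v(P_S,\Xi_p)>(1+\epsilon)\Gamma$. The string of $P_S$ thus determines $S$, so there are at least $2^{|P^*|}-1$ distinct strings. □

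### 3.3. Special case of exact pruning

When no error is allowed, a simpler construction matches point 1 of Proposition 1 for every $K<d$.

**THEOREM 2.** *Let $1\le K<d$. For every sufficiently large integer $M$, there is a list $P\subseteq\{M,\dots,2M\}^d$ all of whose $0$-safe subsets have $\Omega(M^{d-1})$ elements.*

*Proof.* Put $D=d-1$. For any positive integer $N$, we first construct $A\subseteq Z\subseteq\{-N,\dots,N\}^D$ with $|A|\ge N^D/2$ and
$$\operatorname{conv}_K(Z\setminus\{a\})\ne\operatorname{conv}_K(Z)\quad\text{for all }a\in A.\tag{13}$$
For $K=1$, take $A=Z=[N]^D$. For $2\le K\le D$, consider the linear map
$$\pi(z)=\Big(z_1,\ \sum_{i=2}^DN^{i-2}z_i\Big).$$
It maps $[N]^2\times\{0,\dots,N-1\}^{D-2}$ bijectively onto $[N]\times[N^{D-1}]$. Let $A$ be the set of points in this domain whose image is a coprime pair. The reciprocals of the squares of the primes sum to less than $1/2$, so $|A|\ge N^D/2$. Let
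$$B=\{0\}\cup\{Ne_i-e_{i+1}:2\le i\le K-1\},\qquad Z=A\cup B.$$

The set $B$ consists of $K-1$ affinely independent points of $\ker\pi$. For $a\in A$, the simplex $\operatorname{conv}(B\cup\{a\})$ therefore spans a linear space $F$ of dimension $K-1$. Distinct coprime positive pairs are not proportional, so $F\cap Z=B\cup\{a\}$. The affine hull of at most $K$ points of $Z\setminus\{a\}$ thus differs from $F$, and it meets $F$ in dimension at most $K-2$. Finitely many such sets cannot cover the simplex. This proves (13).

Now fix a rational interior point $\bar\xi$ of $U$ and a basis $h^1,\dots,h^D$ of its orthogonal complement consisting of integer vectors. Let $P$ be the image of $Z$ under
$$z\mapsto\lceil3M/2\rceil\mathbf 1+\sum_{i\in[D]}z_ih^i.$$
For a suitable $N=\Theta(M)$, we have $P\subseteq\{M,\dots,2M\}^d$.

Let $p$ be the image of some $a\in A$. By (13), there is a point $w\in\operatorname{conv}_K(P)$ at positive distance from the compact set $\operatorname{conv}_K(P\setminus\{p\})$. Every $q\in\operatorname{conv}(P)$ satisfies $\bar\xi^\top(q-w)=0$. Lemma 1, applied to $w/M$ and $u=(q-w)/M$, gives a set $\Xi$ with $v(P\setminus\{p\},\Xi)>v(P,\Xi)$. Hence every $0$-safe set contains $p$. □

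## 4. Concluding remarks

We have shown that the dominance test of Arslan et al. (2022) leaves little room for worst-case improvement among rules using the same information, as long as $K$ is not close to $d$. The hard instances have a linear objective, no uncertain constraints and, when $U$ is the unit box, a single knapsack constraint in the uncertainty set. The lower bounds therefore also apply to rules designed for the general min-sup-min problem.

Two questions remain open. For $1<K<d$, we have not determined the exact exponent under a tolerance: it lies between $\theta$ and $d-1$, which differ by $(K-1)2^{K-d-1}$. Also, our lists are given explicitly, and we do not know whether equally hard lists arise as the paths of a much smaller graph.

## Appendix A: Proof of Lemma 2

For $c=0$, let $T$ consist of the empty word and set $\alpha=1$. Assume now that $c\ge1$.

Put $L_h=J^{2^h}$ for $0\le h\le c$. Then $L_h=L_{h-1}^2$, and each $L_h$ divides $L=L_c$. For $h\in[c]$, let $R_h=L_{h-1}/E$ and $D_h=\{0,\dots,R_h-1\}^m$. For $\tau=(\tau_0,\dots,\tau_{m-1})\in D_h$, define
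$$\nu(\tau)=\sum_{i=0}^{m-1}\tau_iL^i,\qquad\alpha_h(\tau)=\frac1{L_h}\sum_{i=0}^{m-1}\tau_iL^{-i}.$$
The map $\nu$ is injective, with values in $\{0,\dots,\omega-1\}$. Moreover, $0\le\alpha_h(\tau)\le2R_h/L_h=2/(EL_{h-1})$.

*Construction.* We choose sequences $(\tau^1,\dots,\tau^c)\in D_1\times\dots\times D_c$ one term at a time. Given $\tau^1,\dots,\tau^{h-1}$, let
$$\Delta=1+\sum_{g<h}\alpha_g(\tau^g).$$
Divide $[0,1)$ into $8L_h$ equal intervals. Classify the vectors $\tau\in D_h$ by the value of $\|\tau\|^2$ and by the interval containing the fractional part of $\nu(\tau)\Delta$. There are at most $mR_h^2\cdot8L_h\le L_h^2$ classes. Fix a largest class, and allow $\tau^h$ to be any of its members.

Each resulting sequence defines an element of $T$ and its value:
$$t=\big(\nu(\tau^1),\dots,\nu(\tau^c)\big),\qquad\alpha(t)=1+\sum_{h\in[c]}\alpha_h(\tau^h)\in[1,2].$$
Since $\prod_{h\in[c]}L_{h-1}=L^{1-2^{-c}}$ and $\prod_{h\in[c]}L_h^2\le L^4$, we obtain
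$$|T|\ge\prod_{h\in[c]}\frac{R_h^m}{L_h^2}\ge E^{-cm}L^{-4}\,\omega^{1-2^{-c}}.$$

*Verification of (3).* Suppose that $t$ and $t'$ first differ in coordinate $h$. Let $(\tau^g)_{g\in[c]}$ be the sequence defining $t$, and write $\tau=\tau^h$ and $t'_h=\nu(\sigma)$. The two sequences have the same first $h-1$ terms, hence the same $\Delta$, and $\tau\ne\sigma$ belong to the same class. Therefore
$$\|\tau\|=\|\sigma\|,\qquad(t_h-t'_h)\Delta\in\mathbb Z+\Big[-\frac1{8L_h},\frac1{8L_h}\Big].\tag{14}$$

For $0\le i<m$, consider
$$L^i\big(\alpha(t)-\Delta\big)=\sum_{g\ge h}\sum_{l=0}^{m-1}\frac{\tau^g_l\,L^{i-l}}{L_g}.$$
The terms with $l<i$ are integers, and the term with $(g,l)=(h,i)$ equals $\tau_i/L_h$. Write the sum of the remaining terms as $\chi_i/L_h$. Then
$$0\le\chi_i\le\frac{2R_h}{L}+\sum_{g>h}\frac{2R_gL_h}{L_g}\le\frac2E+\frac2E\sum_{g>h}\frac{L_h}{L_{g-1}}\le\frac6E,$$
so $\|\chi\|\le6\sqrt m/E\le1/4$. Multiplying by the integers $\tau_i-\sigma_i$ and summing over $i$ gives
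$$(t_h-t'_h)\big(\alpha(t)-\Delta\big)\equiv\frac{(\tau-\sigma)^\top(\tau+\chi)}{L_h}\pmod1.\tag{15}$$

Let $s=\|\tau-\sigma\|\ge1$. Equality of the norms gives $(\tau-\sigma)^\top\tau=s^2/2$, while $|(\tau-\sigma)^\top\chi|\le s/4\le s^2/4$. The numerator in (15) thus lies in $[s^2/4,\,3s^2/4]$. Adding (14) yields
$$(t_h-t'_h)\,\alpha(t)\in\mathbb Z+\Big[\frac1{8L_h},\frac{s^2}{L_h}\Big].$$
Finally, $L_h\le L$ and $s^2/L_h\le mR_h^2/L_h=m/E^2\le1/(4d)$. This proves (3). □
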